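# When Is a Low Eluder Coefficient Necessary? Characterizing Sample-Efficient Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized eluder coefficient (GEC) and the decision-estimation coefficient (DEC) bound the sample complexity of interactive decision making by an exploration coefficient times the log-cardinality of a hypothesis class. We ask whether every learnable problem admits such a bound once the hypothesis class is chosen well.

For structured bandits the answer is yes. For every class of reward functions, the DEC bound optimized over partitions of the class lies between the minimax sample complexity and its cube, up to the dependence on accuracy. Neither the number of models nor the number of arms enters. The best previous general characterization had an exponential gap. The optimized GEC bound is polynomially tight as well. Both conclusions extend to arbitrary feedback, with the usual $\log|\mathcal M|$ gap replaced by the dimension of the outcome laws of a *single* policy.

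For unrestricted classes, including all classes of MDPs and POMDPs, both optimized bounds are polynomially equivalent to the sample complexity of *replicable* learning, up to the bit length of one trajectory. Finally, we construct MDPs that are learnable in two episodes although every such GEC or DEC bound is exponential.

## 1 Introduction

A central aim of reinforcement learning theory is to find the weakest assumption under which a good policy can be learned from few episodes. Sufficient conditions have become steadily more general. They include the eluder dimension (Russo and Van Roy, 2013), Bellman rank (Jiang et al., 2017), witness rank (Sun et al., 2019) and bilinear classes (Du et al., 2021). Zhong et al. (2022) unified these, and many partially observable models, through the GEC. They left open whether the GEC admits a matching lower bound.

The DEC does come with lower bounds (Foster et al., 2021, 2023). These differ from the upper bounds by a factor $\log|\mathcal M|$, where $\mathcal M$ is the model class, and this factor can be exponential in the true sample complexity. Chen et al. (2024) list the gap among the main open questions of the area. They close it up to polynomial factors for convex classes. For general structured bandits, their upper and lower bounds remain exponentially far apart.

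A poor hypothesis class can inflate either bound on an easy problem. A converse must therefore concern the best hypothesis class, which leads to two questions.

> **Q1.** If a class is learnable from few episodes, must some hypothesis class certify this through a small GEC or DEC bound?
>
> **Q2.** If this can fail, which problems do these bounds capture?

Let $\mathsf T$ be the minimax sample complexity. Let $\mathsf R$ be the sample complexity of replicable learning, in which two runs sharing a random seed should execute the same policies. Let $\mathsf G$ and $\mathsf D$ be the GEC and DEC bounds optimized over hypothesis classes. The table states our answers at constant accuracy, with $\Omega$ the set of outcomes of one episode.

| Model class | Result | Theorems |
|---|---|---|
| Any structured bandit | $\mathsf T\lesssim\mathsf D\lesssim\mathsf T^3$ | 4.1, 4.2 |
| Any class of outcome dimension $\kappa$ | $\mathsf T,\mathsf D,\mathsf G$ are polynomially equivalent, up to $\kappa$ | 4.1, 4.3 |
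| Any class | $\mathsf R,\mathsf D,\mathsf G$ are polynomially equivalent, up to $\log\lvert\Omega\rvert$ | 4.1, 4.4 |
| A class of MDPs with horizon $H$ | $\mathsf T\le2$, but $\mathsf R,\mathsf D,\mathsf G\ge2^{cH}$ | 4.5 |

The outcome dimension equals $1$ for bandits and is never of larger order than $\log|\mathcal M|$. Whenever it is polynomial, a small optimized GEC bound is both necessary and sufficient for sample efficiency. The last row shows that this converse does not follow merely from optimizing over hypothesis classes, since it is false for general MDPs.

Our equivalences are polynomial and do not give exact rates. We make no claim that the best hypothesis class can be found efficiently.

### 1.1 Related Works

**Characterizations of learnability.** Chen et al. (2024) and Hanneke and Wang (2025) determine when a noisy bandit class is learnable in finite time. Their fractional covering number $N_{\rm frac}$ places the sample complexity roughly between $\log N_{\rm frac}$ and $N_{\rm frac}$. To our knowledge, no polynomial characterization was known for all classes.

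Two results in other models are close to ours in spirit. Jain et al. (2014) characterize noiseless randomized query complexity by random subcube partitions. Beimel et al. (2013) characterize private learning by the size of the best random hypothesis class.

**Aggregating models.** Upper bounds that pay only for learning a coarse description of the model appear in Dong and Van Roy (2018), building on the information ratio of Russo and Van Roy (2016). DEC upper bounds for convexified groups of models appear in Foster et al. (2022), Chen and Rakhlin (2025) and Liu et al. (2025). Theorem 4.1(a) is an instance of this known principle. Our contribution concerns its converse.

**Replicability.** Replicable learning was introduced by Impagliazzo et al. (2022) and brought to bandits by Esfandiari et al. (2023). We borrow random thresholds from Impagliazzo et al. and correlated sampling from exponential weights from Bun et al. (2023). We also use small synthetic samples (Blum et al., 2008), padded decompositions (Calinescu et al., 2005) and Scheffé tests (Yatracos, 1985).

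### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $\mathrm{co}$ for the convex hull. Logarithms are natural. The squared Hellinger distance $D_H^2(P,Q)=\frac12\sum_o(\sqrt{P(o)}-\sqrt{Q(o)})^2$ satisfies
$$\tfrac12\mathrm{TV}^2\le D_H^2\le\min\{\mathrm{TV},\mathrm{KL}\}.$$
The symbol $\mathrm{poly}(\cdot)$ denotes a polynomial with universal degree and coefficients, and $c$ denotes a positive universal constant.

## 2 Preliminaries

### 2.1 Interactive Decision Making

Let $\Pi$ be a finite set of policies, $\Omega$ a finite set of at least two outcomes, and $r:\Omega\to[0,1]$ a known reward. None of our bounds depends on $|\Pi|$.

A *model* $M$ assigns an outcome distribution $M(\pi)$ to each policy. Mixtures of models are taken policy by policy. We put
$$V_M(\pi)=\mathbb E_{o\sim M(\pi)}r(o),\qquad V_M^*=\max_\pi V_M(\pi),\qquad \mathrm{gap}_M(\pi)=V_M^*-V_M(\pi).$$
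The learner knows a class $\mathcal M$, possibly infinite, that contains the true model.

A deterministic $n$-episode learner $A$ chooses $\pi_j$ as a function of $o_1,\dots,o_{j-1}$. It observes $o_j\sim M(\pi_j)$ for $j\le n$ and outputs $\pi_{n+1}$. We call $(\pi_1,\dots,\pi_{n+1})$ its *course*, and define
$$\mathrm{risk}(A,M)=\mathbb E\,\mathrm{gap}_M(\pi_{n+1}),\qquad \mathrm{inst}(A,M)=1-\max_z\mathbb P(\text{the course is }z).$$
A randomized learner is a distribution over deterministic ones.

**Learning objective.** The sample complexity $\mathsf T(\varepsilon)$ is the least $n\ge1$ for which some randomized learner has $\sup_M\mathbb E_A\,\mathrm{risk}(A,M)\le\varepsilon$. The replicable sample complexity $\mathsf R(\varepsilon)\ge\mathsf T(\varepsilon)$ is defined with $\mathrm{risk}+\mathrm{inst}$ in place of $\mathrm{risk}$.

Two independent runs of $A$ have different courses with probability between $\mathrm{inst}$ and $2\,\mathrm{inst}$, so this is the usual notion of replicability. By explore-then-commit and online-to-batch conversion, $\mathsf T$ also determines the time needed to reach small average regret, up to a factor $1/\varepsilon$.

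A *prior* always means a finitely supported distribution on $\mathcal M$.

**Fact 2.1.** We have $\mathsf T(\varepsilon)\le n$ if and only if every prior admits a deterministic $n$-episode learner with average risk at most $\varepsilon$. The same holds for $\mathsf R$ with $\mathrm{risk}+\mathrm{inst}$.

*Proof.* There are finitely many deterministic learners. Apply the minimax theorem to each finite subset of $\mathcal M$, and then use compactness of the set of randomized learners. ∎

### 2.2 Concrete Models

**Definition 2.2 (Outcome Dimension).** A class has outcome dimension at most $\kappa\ge1$ if, for each $\pi$ and $\eta\in(0,1]$, the set $\{M(\pi):M\in\mathcal M\}$ has an $\eta$-cover in total variation of size at most $(3/\eta)^\kappa$.

This places no restriction on how different policies relate to each other. One can always take $\kappa=|\Omega|$ or $\kappa=\max\{1,\log|\mathcal M|\}$.

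**Example 2.3 (Structured Bandits).** Here $\Omega=\{0,1\}$ and $r(o)=o$. A class is an arbitrary set of functions $V_M:\Pi\to[0,1]$, and $\kappa=1$.

Unit-variance Gaussian rewards give a polynomially equivalent problem. Indeed, $k$ pulls under either noise simulate one pull under the other to total variation $k^{-1/2}$, by sampling with the clipped empirical mean as parameter.

**Example 2.4 (MDP and POMDP).** An outcome is a trajectory of length $H$, so $\log|\Omega|=O(H\log(|\mathcal O||\mathcal A|))$ for observation space $\mathcal O$ and action space $\mathcal A$. If dynamics and policies are deterministic and the terminal reward is Bernoulli, then $\kappa\le1+\log|\Omega|$.

## 3 Complexity Measures

### 3.1 The Optimized DEC

Fix a prior $\mu$. A *labeled partition* consists of disjoint nonempty subsets $\mathcal M_1,\dots,\mathcal M_K$ of its support, with policies $\pi^1,\dots,\pi^K$. Some models may be left unassigned. A model in $\mathcal M_i$ is charged $\mathrm{gap}_M(\pi^i)$, and an unassigned model is charged $1$. The *distortion* is the $\mu$-average charge.

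The DEC of the partition is
$$\mathrm{dec}_\gamma=\sup_{\nu,\ M_i\in\mathrm{co}(\mathcal M_i)}\ \min_{\pi,\pi'}\ \mathbb E_{i\sim\nu}\Big[V_{M_i}(\pi^i)-V_{M_i}(\pi)-\gamma D_H^2\big(M_i(\pi'),\bar M(\pi')\big)\Big],\tag{1}$$
where $\nu$ ranges over distributions on $[K]$ and $\bar M=\sum_i\nu_iM_i$. This quantity involves only one episode. It is small when, under any belief about the part, either some policy performs well or some policy is informative about the part.

**Definition 3.1.**
$$\mathsf D(\varepsilon)=\sup_\mu\ \inf\ \frac{\gamma\log(eK)}{\varepsilon}.$$
The infimum is over $\gamma\ge1$ and labeled partitions with distortion at most $\varepsilon$ and $\mathrm{dec}_\gamma\le\varepsilon$.

### 3.2 The Optimized GEC

A *representation* has two ingredients.

- A finite hypothesis class $\mathcal H$. Each $f\in\mathcal H$ has a policy $\pi_f$, a claimed value $V_f\in[0,1]$, and exploration policies $\pi_{\exp}(f,j)$ for $j\in[J]$.
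- Tests $l_j(f',f,v;\cdot):\Omega\to[-2,2]$, where $v$ ranges over a finite set $\mathcal V$.

The discrepancy of $f$ on the data collected by $f'$ is
$$\mathcal E_j^M(f',f)=\max_{v\in\mathcal V}\Big(\mathbb E_{o\sim M(\pi_{\exp}(f',j))}\,l_j(f',f,v;o)\Big)_+ .\tag{2}$$
We say that $f$ *realizes* $M$ if $\mathcal E_j^M(f',f)=0$ for all $j$ and $f'$.

Following Zhong et al. (2022), $M$ has *GEC at most $d$ at tolerance $\varepsilon$* if every finite sequence $f^1,\dots,f^T$ satisfies
$$\sum_{t=1}^T\big(V_{f^t}-V_M(\pi_{f^t})\big)\le\sqrt{d\,\mathcal S}+2\sqrt{dJT}+\varepsilon T,\qquad \mathcal S=\sum_{t=1}^T\sum_{s<t}\sum_{j=1}^J\mathcal E_j^M(f^s,f^t)^2.\tag{3}$$
If (3) holds and some hypothesis realizes $M$, then $M$ is charged the least value of $(V_M^*-V_f)_+$ over such hypotheses. Otherwise it is charged $1$. The distortion is again the $\mu$-average charge.

**Definition 3.2.**
$$\mathsf G(\varepsilon)=\sup_\mu\ \inf\ J\,d\,\log(e|\mathcal H||\mathcal V|).$$
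The infimum is over $d\ge1$ and representations whose distortion, at tolerance $\varepsilon$, is at most $\varepsilon$.

**Remark 3.3.** Form (2) ensures that discrepancies can be estimated from data. It accommodates the losses of Zhong et al. (2022), after rescaling.

- Average Bellman errors have this form directly.
- Under completeness, the mean squared Bellman residual is a maximum of expected differences of squared losses.
- For finitely many models, the Hellinger loss is at most the total variation loss, which Scheffé tests attain.

The last two cases give (3) with $\mathcal E$ in place of $\mathcal E^2$. Applying $\mathcal E\le x+\mathcal E^2/(4x)$ with $x=\varepsilon^2/(dJ)$ recovers (3), with tolerance $2\varepsilon$ and a polynomially larger $d$.

### 3.3 Relationship with Known Bounds

The two standard DEC upper bounds correspond to extreme partitions in Definition 3.1. Singletons give the DEC of $\mathcal M$ times $\log|\mathcal M|$. Grouping models by a good policy gives the DEC of $\mathrm{co}(\mathcal M)$ times, essentially, $\log N_{\rm frac}$. Here
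$$N_{\rm frac}=\inf_{p\in\Delta(\Pi)}\ \sup_M\ \frac{1}{p\{\pi:\mathrm{gap}_M(\pi)\le\varepsilon\}}.$$
By the DEC of a class we mean the supremum of (1) over its singleton partitions with optimal labels. These four quantities, even taken together, do not determine the sample complexity up to polynomial factors.

**Proposition 3.4.** For large $m$ and $N=2^m$, there are two bandit classes that both satisfy
$$\mathrm{dec}_{128m}(\mathcal M)\le0,\qquad N_{\rm frac}=N,\qquad\log|\mathcal M|\ge N/2,\qquad\mathrm{dec}_\gamma(\mathrm{co}\,\mathcal M)\ge\tfrac34-\tfrac{2\gamma}N,$$
where $N_{\rm frac}$ is taken at accuracy $1/4$. One has $\mathsf T(1/4)=O(m\log m)$, and the other has $\mathsf T(1/4)\ge c\sqrt N$.

*Proof.* See Appendix C.1. ∎

## 4 Algorithm and Theoretical Guarantees

Throughout this section, $\varepsilon\in(0,1/8]$.

### 4.1 Generic Algorithm

We use the batched optimistic posterior sampling of Zhong et al. (2022), with a specific sampling rule. For a score $s$ on a finite set, $\mathrm{Sample}(s)$ draws fresh independent $\mathrm{Exp}(1)$ variables $E_f$ from the learner's seed and returns $\arg\min_fE_fe^{-s(f)}$. Its output has law proportional to $e^{s}$.

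> **Algorithm 1.** Input: a representation and parameters $T,N,\lambda$.
>
> For $t=1,\dots,T$:
> 1. Set $\hat s_t(f)=V_f-\sum_{s<t}\sum_j\hat{\mathcal E}_j(f^s,f)^2$ and $f^t=\mathrm{Sample}(\lambda\hat s_t)$.
> 2. For each $j\in[J]$, execute $\pi_{\exp}(f^t,j)$ for $N$ episodes. Compute $\hat{\mathcal E}_j(f^t,\cdot)$ from (2) using empirical means.
>
> Output $\pi_{f^t}$ for a uniformly random $t$.

**Theorem 4.1 (Sufficiency).** Every class satisfies

- (a) $\mathsf T(3\varepsilon)\le\mathsf D(\varepsilon)$;
- (b) $\mathsf R(7\varepsilon)\le\mathrm{poly}(\mathsf G(\varepsilon),1/\varepsilon)$, by means of Algorithm 1;
- (c) $\mathsf R(6\varepsilon)\le\mathrm{poly}(\mathsf D(\varepsilon),\log|\Omega|)$.

*Proof.* See Appendix A. ∎

### 4.2 Results for Bandits and Classes of Small Outcome Dimension

**Theorem 4.2 (Structured Bandits).** Every structured bandit class satisfies
$$\mathsf T(6\varepsilon)\ \le\ \mathsf D(2\varepsilon)\ \le\ 256\,\big(\mathsf T(\varepsilon)/\varepsilon\big)^3 .$$

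*Proof.* See Appendices A.1 and B.1. ∎

Thus a family of bandit classes is learnable with polynomially many pulls if and only if $\mathsf D$ is polynomially bounded. No convexity, entropy bound or parametric structure is assumed.

**Theorem 4.3 (Necessity).** Every class of outcome dimension $\kappa$ satisfies
$$\mathsf D(4\varepsilon),\ \mathsf G(8\varepsilon)\ \le\ \mathrm{poly}(\mathsf T(\varepsilon),\kappa,1/\varepsilon).$$

*Proof.* See Appendix B.3. ∎

This is a lower bound on sample complexity in terms of the GEC, and it holds class by class. With Theorem 4.1(b), it shows that optimistic posterior sampling over a suitable random representation is polynomially optimal whenever $\kappa$ is polynomial.

### 4.3 Results for General Interactive Decision Making

**Theorem 4.4 (Replicability).** Every class satisfies
$$\mathsf D(4\varepsilon),\ \mathsf G(8\varepsilon)\ \le\ \mathrm{poly}(\mathsf R(\varepsilon),\log|\Omega|,1/\varepsilon).$$

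*Proof.* See Appendix B.4. ∎

Together with Theorem 4.1, this answers Q2. Once hypothesis classes are optimized, the GEC and the DEC capture the same problems, namely those that are replicably learnable. In particular, by Remark 3.3, the finite-hypothesis settings of Zhong et al. (2022) are replicably learnable with polynomially many episodes.

**Theorem 4.5 (Separation).** For large $m$ there is a class of MDPs with two actions, horizon $m+3$ and $\log|\Omega|=O(m)$ such that
$$\mathsf T(0)\le2,\qquad\mathsf R(1/2)\ge2^{m/2}/3,\qquad\mathsf D(1/12),\ \mathsf G(1/14)\ge2^{cm}.$$

*Proof.* See Appendix C.2. ∎

Hence $\kappa$ cannot be replaced by $\log|\Omega|$ in Theorem 4.3. In these MDPs, the learner must use a random observation from one episode as an address in the next.

Such problems are recovered if partitions may describe the noise as well as the model. For any $k$, draw $M\sim\mu$ and then a table $X$ of independent outcomes $X(\pi,j)\sim M(\pi)$, indexed by $\Pi\times[k]$. Regard each table as a deterministic model whose exploration policies are its entries. Define $\mathsf D^{\rm tab}$ as in Definition 3.1, with three changes:

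- the parts are sets of tables, and the infimum is also over $k$;
- the distortion is averaged over $(M,X)$;
- the value difference in (1) is replaced by $\mathbf 1\{\pi^i\ne\pi\}$.

**Proposition 4.6.** Every class satisfies
$$\mathsf T(3\varepsilon)\le\mathsf D^{\rm tab}(\varepsilon)\le32\,\mathsf T(\varepsilon)^2\log(e|\Omega|)/\varepsilon .$$

*Proof.* See Appendix B.5. ∎

This last statement reduces to noiseless queries and is an analogue of the theorem of Jain et al. (2014). Theorems 4.2–4.5 describe when the partition can be taken over the models themselves.

## 5 Conclusion

For structured bandits, and more generally when a single policy has low-dimensional outcomes, the optimized GEC and DEC bounds characterize sample complexity up to polynomial factors. For general MDPs and POMDPs they characterize replicable sample complexity, which can be exponentially larger. We leave open the best exponent in Theorem 4.2. It would also be useful to know which natural classes of stochastic MDPs make replicability cheap.

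## Appendix A. Proofs of Sufficiency

By Fact 2.1, it suffices to fix a prior $\mu$ and construct a learner with small average loss under $\mu$.

### A.1 Proof of Theorem 4.1(a)

The argument holds for every $\varepsilon\le1$. Take a feasible partition and $\gamma$. Condition $\mu$ on the assigned models, and let $Z$ be the index of the part containing $M$.

Before episode $t$, let $\nu$ be the posterior of $Z$ and let $M_i$ be the posterior mean model given $Z=i$. Choose $(\pi_t,\pi'_t)$ attaining the minimum in (1), and execute $\pi_t'$.

Values are affine in the model. Moreover, $\mathbb E_{i\sim\nu}\mathrm{KL}(M_i(\pi'_t)\|\bar M(\pi'_t))$ is the information that $o_t$ carries about $Z$ given the history. Since $D_H^2\le\mathrm{KL}$,
$$\mathbb E\big[V_M(\pi^Z)-V_M(\pi_t)\big]\le\varepsilon+\gamma I(Z;o_t\mid o_{<t}).$$
The information terms sum to at most $\log K$.

Run $n=\max\{1,\lceil\gamma\log K/\varepsilon\rceil\}\le\gamma\log(eK)/\varepsilon$ episodes and output $\pi_t$ for a uniform $t$. The output loses at most $2\varepsilon$ against $\pi^Z$. Adding the distortion, which accounts for unassigned models, gives average risk at most $3\varepsilon$. ∎

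### A.2 Proof of Theorem 4.1(b)

Take a feasible representation and $d$, and set
$$T=\Big\lceil\frac{4dJ}{\varepsilon^2}\Big\rceil,\qquad\lambda=\frac{\log(e|\mathcal H|)}\varepsilon,\qquad N=\Big\lceil\frac{512\lambda^2T^4J^2\log(2|\mathcal H||\mathcal V|)}{\varepsilon^2}\Big\rceil.$$
The *ideal run* uses the same seed as Algorithm 1, with scores $s_t$ computed from the exact discrepancies. Its course is a function of the seed and $M$.

**Step 1: risk of the ideal run.** Suppose $M$ satisfies (3) and is realized by $f^*$. Then $s_t(f^*)=V_{f^*}$, and Lemma D.2(i) gives $\mathbb E\,s_t(f^t)\ge V_{f^*}-\varepsilon$. Summing over $t$ and using (3),
$$\sum_t\mathbb E\big[V_{f^*}-V_M(\pi_{f^t})\big]\le\varepsilon T+\mathbb E\big[\sqrt{d\mathcal S}-\mathcal S\big]+2\sqrt{dJT}+\varepsilon T\le4\varepsilon T,$$
because $\sqrt{d\mathcal S}-\mathcal S\le d/4$. Adding the distortion, the ideal run has average risk at most $5\varepsilon$.

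**Step 2: coupling.** Let the ideal run also collect data, and give the same data to the real run while their hypotheses agree. We have $|\hat{\mathcal E}^2-\mathcal E^2|\le4|\hat{\mathcal E}-\mathcal E|$. By Lemmas D.1 and D.2(ii), for every $M$ the runs disagree with probability at most
$$\sum_t2\lambda\,\mathbb E\|\hat s_t-s_t\|_\infty\le8\lambda T^2J\sqrt{8\log(2|\mathcal H||\mathcal V|)/N}\le\varepsilon .$$
The real run therefore has average risk at most $6\varepsilon$ and average instability at most $\varepsilon$. It uses $TJN$ episodes, which is polynomial as claimed. ∎

### A.3 Proof of Theorem 4.1(c)

Take a feasible partition and $\gamma$.

**Lemma A.1.** For every distribution $\nu$ on $[K]$, there are distributions $q,p$ on $\Pi$ and functions $g_i:\Pi\times\Omega\to[-2,2]$ with $\sum_i\nu_ig_i=0$ such that, for all $i$ and $M\in\mathcal M_i$,
$$V_M(\pi^i)-\mathbb E_{\pi\sim q}V_M(\pi)\le\varepsilon+\gamma\,\mathbb E_{\pi\sim p,\,o\sim M(\pi)}\,g_i(\pi,o).$$

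*Proof.* The triples $(q,p,(p\cdot g_i)_i)$ form a polytope on which the inequalities are affine. By the minimax theorem, it suffices to satisfy any given mixture of the inequalities.

Let the mixture have marginal $w$ on $[K]$ and conditional mean models $M_i$. Put $\bar M=\sum_iw_iM_i$. Let $q$ and $p$ be point masses at the minimizers $\pi$ and $\pi'$ in (1) for $(w,M_i)$. Write $P_i=M_i(\pi')$ and $\bar P=\bar M(\pi')$, and set
$$\sigma_i(o)=\mathrm{sign}\big(w_iP_i(o)-\nu_i\bar P(o)\big),\qquad g_i=\sigma_i-\sum_k\nu_k\sigma_k .$$
Then
$$\sum_iw_i\mathbb E_{P_i}g_i=\sum_{i,o}|w_iP_i(o)-\nu_i\bar P(o)|=:a.$$
Summing over $o$ inside the absolute value shows $\|w-\nu\|_1\le a$. The triangle inequality then gives $\sum_iw_i\|P_i-\bar P\|_1\le2a$. Hence
$$a\ge\mathbb E_{i\sim w}\mathrm{TV}(P_i,\bar P)\ge\mathbb E_{i\sim w}D_H^2(P_i,\bar P),$$
and $\mathrm{dec}_\gamma\le\varepsilon$ finishes the proof. ∎

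Set
$$T=\Big\lceil\frac{8\gamma^2\log(eK)}{\varepsilon^2}\Big\rceil,\quad k=\Big\lceil\frac{32\gamma^2\log(2K)}{\varepsilon^2}\Big\rceil,\quad\lambda=\frac{2\gamma k\log|\Omega|}\varepsilon,\quad N=\Big\lceil\frac{32\lambda^2T^2\log(2K)}{\varepsilon^2}\Big\rceil.$$
Start with $\nu^1$ uniform. In round $t$, take $(q^t,p^t,g^t)$ from Lemma A.1 for $\nu^t$. Let $y^t\in\mathbb R^K$ be the mean of $g^t(\pi,o)$ under $\pi\sim p^t$ and $o\sim M(\pi)$. The learner proceeds as follows, drawing all policies from its seed.

1. It executes $N$ independent policies from $p^t$ and forms the empirical mean $\hat y^t$.
2. It draws $k$ further policies $\rho_1,\dots,\rho_k\sim p^t$ without executing them. Each $\mathbf o\in\Omega^k$ defines a candidate $x(\mathbf o)=\frac1k\sum_bg^t(\rho_b,o_b)$, which satisfies $\langle\nu^t,x(\mathbf o)\rangle=0$.
3. It selects a candidate $x^t$ by $\mathrm{Sample}$ with score $-\lambda\|x(\mathbf o)-\hat y^t\|_\infty$.
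4. It updates $\nu^t$ by exponential weights with gain vector $x^t$.

Finally, it outputs a policy from $q^t$ for a uniform $t$.

The ideal run uses $y^t$ in step 3, so its course is a function of the seed and $M$. Sampling $o_b\sim M(\rho_b)$ and applying Lemma D.1 gives
$$\mathbb E\min_{\mathbf o}\|x(\mathbf o)-y^t\|_\infty\le\frac{\varepsilon}{2\gamma}.$$
Lemma D.2(i) then gives $\mathbb E\|x^t-y^t\|_\infty\le\varepsilon/\gamma$.

For gains in $[-2,2]$, tuned exponential weights has regret at most $\sqrt{8T\log K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Since $\langle\nu^t,x^t\rangle=0$, every $i$ satisfies $\sum_tx_i^t\le\varepsilon T/\gamma$. By Lemma A.1, the ideal run loses at most $3\varepsilon$ against $\pi^i$ on each $M\in\mathcal M_i$. Its average risk is therefore at most $4\varepsilon$.

As in Appendix A.2, the real and ideal runs disagree with probability at most $2\lambda T\sqrt{8\log(2K)/N}\le\varepsilon$. The real run thus has average $\mathrm{risk}+\mathrm{inst}$ at most $6\varepsilon$. It uses $TN$ episodes, which is polynomial in $\gamma\log(eK)/\varepsilon$ and $\log|\Omega|$. ∎

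## Appendix B. Proofs of Necessity

### B.1 Proof of Theorem 4.2

The first inequality is Appendix A.1 at accuracy $2\varepsilon$. For the second, let $n=\mathsf T(\varepsilon)$. Fix a prior $\mu$ and a deterministic $n$-episode learner $A$ with average risk at most $\varepsilon$. View $A$ as a binary tree of depth $n$.

**Step 1: the partition.** Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. For a model $M$, run $A$ with the answers $o_j=\mathbf 1\{V_M(\pi_j)>u_j\}$. Over the draw of $u$, this run has exactly the law of a real run.

Let $m_j=|V_M(\pi_j)-u_j|$ and $\Gamma=16n^2/\varepsilon^2$. Assign $M$ to the leaf it reaches if
$$\sum_{j=1}^nm_j^{-2}\le\Gamma,\tag{4}$$
and leave it unassigned otherwise. Label each leaf by the output of $A$.

Given $u_{<j}$, the margin $m_j$ has density at most $2$. With $x=\varepsilon/(4n)$, it follows that
$$\mathbb P(m_j\le x)\le2x,\qquad\mathbb E\big[m_j^{-2}\mathbf 1\{m_j>x\}\big]\le2/x.$$
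By Markov's inequality, (4) fails with probability at most $2nx+2n/(x\Gamma)=\varepsilon$. The expected distortion is thus at most $2\varepsilon$. Fix a $u$ that achieves this bound.

Consider a mixture of models whose leaves share an initial path. It lies on the same side of each threshold along that path, and its margins there are the averaged margins. By convexity of $x\mapsto x^{-2}$, these margins still satisfy (4).

**Step 2: the DEC.** Fix $\nu$ and $(M_i)$ as in (1), and let $W=\max_\pi\mathrm{Var}_{i\sim\nu}V_{M_i}(\pi)$. Suppose two disjoint sets of leaves have masses $a$ and $b$, and their average rewards at some arm differ by $g$. Then
$$W\ge\frac{ab}{a+b}\,g^2\ge\tfrac12\min\{a,b\}\,g^2.\tag{5}$$

Let $v$ be a deepest node whose set $S$ of descendant leaves has mass at least $1/2$. Let $g_j$ be the margin, at the $j$th node on the path from the root to $v$, of the average model over $S$. Let $\delta_j\le1/2$ be the mass that leaves the path at that node.

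The departing mass lies on the other side of $u_j$, so (5) gives $\delta_j\le2Wg_j^{-2}$. Therefore
$$1-\nu(S)=\sum_j\delta_j\le2W\Gamma.\tag{6}$$

If $v$ is not a leaf, we claim that $8W\Gamma\ge1$. When $\nu(S)\le3/4$, this follows from (6). Otherwise, each child of $v$ has mass below $1/2$, and hence each has mass above $1/4$. Their average rewards at the arm played at $v$ differ by at least $2\Gamma^{-1/2}$. Then (5) gives $W\ge1/(2\Gamma)$, which proves the claim.

Whether or not $v$ is a leaf, we obtain
$$1-\max_i\nu_i\le8\Gamma W\le16\Gamma\max_{\pi'}\mathbb E_{i\sim\nu}D_H^2\big(M_i(\pi'),\bar M(\pi')\big).$$
Taking $\pi$ to be the label of the heaviest leaf shows that $\mathrm{dec}_{16\Gamma}\le0$. Since $K\le2^n$,
$$\mathsf D(2\varepsilon)\le\frac{16\Gamma\cdot2n}{2\varepsilon}=\frac{256n^3}{\varepsilon^3}.\qquad∎$$

### B.2 Separated Families

The remaining converses pass through one combinatorial object. For each policy $\pi$, fix a family $\mathcal T_\pi$ of at most $B$ subsets of $\Omega$, and write
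$$\|P-Q\|_\pi=\max_{S\in\mathcal T_\pi}|P(S)-Q(S)|.$$

A *separated family* of length $n$ and margin $\eta\le1$ is a finite set $\mathcal F$ with the following structure. Each $f\in\mathcal F$ has a course $(\pi_1(f),\dots,\pi_{n+1}(f))$ and outcome distributions $Q_1(f),\dots,Q_n(f)$. Whenever the courses of $f$ and $g$ first differ at position $i+1$,
$$\|Q_j(f)-Q_j(g)\|_{\pi_j(f)}\ge4\eta\quad\text{for some }j\le i.\tag{7}$$
In particular, all courses start with the same policy.

A model $M$ *matches* $f$ if $\|M(\pi_j(f))-Q_j(f)\|_{\pi_j(f)}\le\eta$ for all $j\le n$. By (7), all elements matched by $M$ have the same course. We charge $M$ the gap of the last policy of that course, or $1$ if it matches nothing. The distortion is the $\mu$-average charge.

**Lemma B.1.** A separated family with distortion at most $\alpha<1$ yields the following.

1. A labeled partition with $K\le|\mathcal F|$, distortion at most $\alpha$, and $\mathrm{dec}_\gamma\le0$ for $\gamma=2n/\eta^2$. This holds even with $\mathbf 1\{\pi^i\ne\pi\}$ in place of the value difference in (1).
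2. A representation with distortion at most $2\alpha$ at tolerance $\alpha$, where
$$J=n+1,\qquad|\mathcal H|\le|\mathcal F|(1+1/\alpha),\qquad|\mathcal V|\le2B,\qquad d=2J/\min\{2\eta,\alpha\}^2 .$$

*Proof of part 1.* Assign each model to one element that it matches, if there is one. Label that part by the last policy of the course. Matching is preserved under mixtures. Fix $\nu$ and $(M_i)$, and let
$$W=\max_\pi\mathbb E_{i\sim\nu}\mathrm{TV}\big(M_i(\pi),\bar M(\pi)\big)^2.$$

Start with $S_0=[K]$. Suppose the members of $S_{j-1}$ share their first $j$ policies $\pi_1,\dots,\pi_j$, and define
$$S_j=\{i\in S_{j-1}:\mathrm{TV}(M_i(\pi_j),\bar M(\pi_j))<\eta\}.$$
For each member of $S_j$ and each $k\le j$, the distribution $Q_k$ is at distance less than $2\eta$ from $\bar M(\pi_k)$ in $\|\cdot\|_{\pi_k}$. By (7), the members of $S_j$ therefore share policy $j+1$ as well. If $S_j$ is empty, let all later sets be empty.

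By Markov's inequality, each step removes mass at most $W/\eta^2$. Let $\pi$ be the common label of $S_n$, or any policy if $S_n$ is empty. Then $\nu\{i:\pi^i\ne\pi\}\le nW/\eta^2$. The inequality $\mathrm{TV}^2\le2D_H^2$ completes the argument.

*Proof of part 2.* A hypothesis is an element of $\mathcal F$ together with a claimed value in $\{0,\alpha,2\alpha,\dots\}\cap[0,1]$. Set $\pi_{\exp}(f,j)=\pi_j(f)$ and $\pi_f=\pi_{n+1}(f)$.

The tests $l_j(f',f,\cdot\,;o)$ vanish unless $\pi_j(f')=\pi_j(f)$. In that case they are
$$\pm\big(\mathbf 1\{o\in S\}-Q_j(f)(S)\big)-\eta\quad(j\le n,\ S\in\mathcal T_{\pi_j(f)}),\qquad V_f-r(o)\quad(j=n+1).$$

Suppose $M$ matches $f^*$. Give $f^*$ the value $V_M(\pi_{f^*})$ rounded down to the grid. Then $f^*$ realizes $M$, and the charge of $M$ grows by at most $\alpha$.

To verify (3), assign each hypothesis $f$ a level.

- If its course differs from that of $f^*$, its level is an index $j$ witnessing (7).
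- If the courses agree and $V_f-V_M(\pi_f)>\alpha$, its level is $n+1$.
- Otherwise its level is $0$.

Suppose $f'$ and $f$ have the same level $j\ge1$. Then $\pi_j(f')=\pi_j(f)=\pi_j(f^*)$. The triangle inequality, or the definition of level $n+1$, gives
$$\mathcal E_j^M(f',f)\ge\rho:=\min\{2\eta,\alpha\}.$$
If a sequence contains $N_j$ hypotheses of level $j$, it follows that $\mathcal S\ge\frac{\rho^2}2\sum_{j\ge1}(N_j-1)_+^2$. By the Cauchy–Schwarz inequality,
$$\sum_t\big(V_{f^t}-V_M(\pi_{f^t})\big)\le\sum_{j\ge1}N_j+\alpha T\le\sqrt{2J\mathcal S/\rho^2}+\min\{J,T\}+\alpha T.$$
This implies (3). ∎

### B.3 Proof of Theorem 4.3

Let $n=\mathsf T(\varepsilon)$. Fix $\mu$ and a deterministic learner $A$ with average risk at most $\varepsilon$. Set
$$\Delta=\frac\varepsilon n,\qquad\eta=\Big(\frac{\varepsilon^2}{64n^2\kappa}\Big)^2,\qquad L=1+\kappa\log\frac3\eta\le\frac{3\kappa}{\sqrt\eta}.$$
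Let $\mathcal N_\pi$ be the $\eta$-cover from Definition 2.2. Let $\mathcal T_\pi$ consist of the sets $\{o:Q(o)>Q'(o)\}$ for $Q,Q'\in\mathcal N_\pi$. Then $\log B\le2L$, and $\|\cdot\|_\pi$ equals total variation on pairs from $\mathcal N_\pi$.

**The family.** For each $j\in[n]$ and each $\pi$, draw an independent map $c_{j,\pi}$ on $\mathcal N_\pi$ from Lemma D.3 with radius $\Delta$. Call $Q$ *padded* for this map if the map is constant on the ball of radius $4\eta$ around $Q$. Also draw independent uniform variables $u_1,\dots,u_n$.

The family $\mathcal F$ consists of all sequences $(Q_1,\dots,Q_n)$ that can arise from the following recursion.

1. The learner $A$ chooses $\pi_j$ from the simulated outcomes $o_{<j}$.
2. $Q_j$ is any element of $\mathcal N_{\pi_j}$ that is padded for $c_{j,\pi_j}$.
3. $o_j$ is generated from the distribution $c_{j,\pi_j}(Q_j)$ by inverse transform sampling with $u_j$.

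The course of the sequence is the resulting course of $A$. We have $\log|\mathcal F|\le nL$.

**Separation.** If two courses first differ at position $i+1$, their simulated outcomes differ at some $j\le i$. Both use the same $\pi_j$ and $u_j$, so their distributions $Q_j$ have different images under $c_{j,\pi_j}$. Being padded, these distributions are more than $4\eta$ apart. This is (7).

**Distortion.** For a fixed $M$, run the recursion with $Q_j$ the cover point nearest to $M(\pi_j)$, whether or not it is padded. This point is determined before $c_{j,\pi_j}$ is revealed. By Lemma D.3, some $Q_j$ fails to be padded with probability at most
$$16n\eta L/\Delta\le48n^2\kappa\sqrt\eta/\varepsilon\le\varepsilon.$$
If all are padded, then $M$ matches the resulting element of $\mathcal F$.

Given the past, the law of $o_j$ is within $\eta+\Delta\le2\varepsilon/n$ of $M(\pi_j)$ in total variation. The simulated output therefore has expected gap at most $\mathrm{risk}(A,M)+2\varepsilon$.

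The expected distortion is thus at most $4\varepsilon$. Fix a draw that achieves this bound, and apply Lemma B.1 with $\alpha=4\varepsilon$. All parameters are polynomial in $n$, $\kappa$ and $1/\varepsilon$. ∎

### B.4 Proof of Theorem 4.4

Let $n=\mathsf R(\varepsilon)$. Fix $\mu$ and a deterministic learner $A$ with average $\mathrm{risk}+\mathrm{inst}$ at most $\varepsilon$.

**Tests.** Regard $A$ as a map from $\Omega^n$ to courses. For each prefix $z$ of a course in its range, let $E_z\subseteq\Omega^n$ be the set of inputs whose course begins with $z$. Membership in $E_z$ depends only on the first $|z|-1$ outcomes.

Let $\mathcal T$ consist of all subsets of $\Omega$ obtained from some $E_z$ by fixing all coordinates but one. We use $\mathcal T_\pi=\mathcal T$ for every $\pi$ and take $B=n(n+1)|\Omega|^{2n}$. Replacing one factor at a time gives
$$\Big|\big(\textstyle\bigotimes_jP_j\big)(E_z)-\big(\bigotimes_jQ_j\big)(E_z)\Big|\le\displaystyle\sum_{j<|z|}\|P_j-Q_j\|.\tag{8}$$

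**The family.** Set $\eta=1/(12n)$ and $k=\lceil\log(2B)/\eta^2\rceil$. By Hoeffding's inequality and a union bound, every distribution is within $\eta$ of some $k$-point empirical distribution in $\|\cdot\|$.

Let $\mathcal F$ consist of the tuples $(Q_1,\dots,Q_n)$ of $k$-point empirical distributions under whose product some course has probability at least $2/3$. That course is unique, and we attach it to the tuple. We have $\log|\mathcal F|\le nk\log|\Omega|$.

**Separation.** Suppose the courses of $f$ and $g$ first differ at position $i+1$. Let $z$ be the prefix of length $i+1$ of the course of $f$. Then $E_z$ has probability at least $2/3$ under $f$ and at most $1/3$ under $g$. By (8), some $j\le i$ satisfies $\|Q_j(f)-Q_j(g)\|\ge1/(3n)=4\eta$.

**Distortion.** Suppose $\mathrm{inst}(A,M)\le1/4$, and let $z$ be the most likely course. On inputs in $E_z$, the learner executes exactly the policies of $z$. Hence
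$$\big(\textstyle\bigotimes_jM(z_j)\big)(E_z)=\mathbb P(\text{the course is }z)\ge3/4.$$
Replace each $M(z_j)$ by a $k$-point empirical distribution within $\eta$. By (8), the probability remains at least $3/4-n\eta=2/3$. So $M$ matches an element with course $z$, and its charge is
$$\mathrm{gap}_M(z_{n+1})\le\tfrac43\,\mathrm{risk}(A,M).$$

If instead $\mathrm{inst}(A,M)>1/4$, the charge is at most $1\le4\,\mathrm{inst}(A,M)$. The distortion is therefore at most $4\varepsilon$, and Lemma B.1 with $\alpha=4\varepsilon$ completes the proof. ∎

### B.5 Proof of Proposition 4.6

A learner can simulate a table by executing $\pi$ when entry $(\pi,j)$ is first requested and storing the result. Apply the argument of Appendix A.1 to the law of the table conditioned on being assigned, with loss $\mathbf 1\{\pi^Z\ne\pi\}$. It recovers the label with error probability at most $2\varepsilon$, so the average risk is at most $3\varepsilon$.

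Conversely, take a deterministic learner with $n=\mathsf T(\varepsilon)$ episodes and average risk at most $\varepsilon$. Let it read $X(\pi_j,j)$ in episode $j$. Its transcripts form a separated family, with $Q_j$ the point mass at $o_j$, singleton tests and $\eta=1/4$.

Each table matches exactly one transcript, and the distortion equals the average risk. The proof of Lemma B.1(1) gives $\gamma=32n$ with $K\le|\Omega|^n$. ∎

## Appendix C. Proofs of the Separations

### C.1 Proof of Proposition 3.4

Both classes have a secret $\theta\in\{0,1\}^m$ and $N$ *guess arms*. Guess arm $\theta$ has mean $1$, and the others have mean $0$. Each bit of two arrays $x$ and $y$ gives a *probe arm* whose mean is half that bit.

- **Easy class.** The array $x\in\{0,1\}^{N\times m}$ is arbitrary, and $y_{ij}=x_{ij}\oplus\theta_j$.
- **Hard class.** This is a hidden shift problem. The arrays are indexed by $\{0,1\}^m$, and $y_i=x_{i\oplus\theta}$. We require $x$ to differ from each of its nonzero shifts in at least $N/4$ positions.

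By Hoeffding's inequality, a uniform $x$ violates this requirement with probability at most $Ne^{-N/16}$. The claims about $N_{\rm frac}$ and $|\mathcal M|$ follow.

**The DEC.** In both classes, models with different secrets differ on at least a $1/(8m)$ fraction of the probes. Draw $M$ and $M'$ independently from any belief, and let $\pi$ be a uniform probe. Then
$$\mathbb P(\theta\ne\theta')\le32m\,\mathbb E\big(V_M(\pi)-V_{M'}(\pi)\big)^2\le128m\,\mathbb E\,D_H^2\big(M(\pi),\bar M(\pi)\big).$$
Playing $\theta'$ shows that $\mathrm{dec}_{128m}(\mathcal M)\le0$.

**The convex hull.** Average each model with the one obtained by complementing $x$. Every probe then has mean $1/4$, whatever the secret. Under a uniform secret, every arm has average gap at least $3/4$ and average squared Hellinger distance at most $2/N$ from the mean model. This gives the bound for $\mathrm{co}(\mathcal M)$.

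**Sample complexity.** In the easy class, pull each of the $2m$ probes with $i=1$ exactly $\lceil\log_2(8m)\rceil$ times. This identifies $\theta$ with probability at least $3/4$.

In the hard class, draw $x$ and $\theta$ uniformly, and reveal the exact bit whenever a probe is pulled. Compare with a reference process that has independent uniform bits and zero rewards at all guess arms. The two processes can be coupled to agree until the learner plays $\theta$ or has probed $x_i$ and $y_k$ with $i\oplus k=\theta$.

The reference process is independent of $\theta$. So an $n$-episode learner outputs $\theta$ with probability at most $(n^2+n+1)/N$. Conditioning on an admissible $x$ changes this by $o(1)$. Every other arm has gap at least $1/2$, so risk $1/4$ requires $n\ge c\sqrt N$. ∎

### C.2 Proof of Theorem 4.5

Let $N=2^m$. A model consists of a secret $\theta\in\{0,1\}^m$ and a function $s:\{0,1\}^m\to\{0,1\}^m$. The first $m+2$ actions move down a known binary tree and spell a command. The last transition leads to a terminal state that displays the answer.

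| Command | Answer | Reward |
|---|---|---|
| draw | $(x,\ s(x)\oplus\theta)$ for a uniform address $x$ | $0$ |
| read$(x)$ | $s(x)$ | $0$ |
| guess$(u)$ | $\mathbf 1\{u=\theta\}$ | the answer |

Unused action strings mean "draw". Let $\Pi$ be any finite policy set containing the deterministic policies. One draw, followed by a read of the displayed address, reveals $\theta$. Hence $\mathsf T(0)\le2$.

Now put the uniform prior on $(\theta,s)$ and fix a deterministic $n$-episode learner $A$. A *collision* occurs if the address of some draw equals the address of another draw or of a read.

**Replicable learners rarely collide.** Fix $M$ and its most likely course $z$. If the policies of $z$ are executed nonadaptively, the episodes are independent, and a collision has probability at most $n^2/N$. Each transcript on which $A$ follows $z$ has the same probability in the adaptive and nonadaptive experiments. Therefore
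$$\mathbb P(\text{collision})\le\mathrm{inst}(A,M)+n^2/N.$$

**Without a collision the secret stays hidden.** Execute the output policy as episode $n+1$. Consider a reference process, independent of $\theta$, with these answers:

- each draw displays a fresh uniform pair;
- reads are answered by an independent uniform function;
- every guess returns $0$.

Fix $\theta$ and average over $s$. A transcript with no collision and no correct guess has the same probability under the real and reference processes. So for each $t\le n+1$, the probability that the first correct guess occurs in episode $t$, with no earlier collision, is at most $1/N$.

The average value of the output is therefore at most $\mathbb P(\text{collision})+(n+1)/N$. Combining the two bounds,
$$\mathbb E\big[\mathrm{risk}+\mathrm{inst}\big]\ge1-\frac{n^2+n+1}N.$$
For $1\le n\le\sqrt N/3$, the right side is at least $2/3$. Thus $\mathsf R(1/2)\ge\sqrt N/3$. Since $\log|\Omega|=O(m)$, Theorem 4.1(b) and (c) give the bounds on $\mathsf G(1/14)$ and $\mathsf D(1/12)$. ∎

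## Appendix D. Auxiliary Lemmas

These three lemmas are standard. We include short proofs.

**Lemma D.1.** Suppose each of $k$ empirical means averages $N$ independent variables in $[-2,2]$. The expected maximum deviation from their expectations is at most $\sqrt{8\log(2k)/N}$.

*Proof.* By Hoeffding's lemma, each deviation is sub-Gaussian with variance proxy $4/N$. Apply the maximal inequality to the $2k$ signed deviations. ∎

**Lemma D.2.** Let $s$ and $s'$ be scores on a set of size $k$, and let $\lambda>0$.

- (i) If $f=\mathrm{Sample}(\lambda s)$, then $\mathbb E\,s(f)\ge\max s-(\log k)/\lambda$.
- (ii) With shared exponential variables, $\mathbb P(\mathrm{Sample}(s)\ne\mathrm{Sample}(s'))\le2\|s-s'\|_\infty$.

*Proof.* The law proportional to $e^{\lambda s}$ maximizes $\lambda\,\mathbb Es$ plus entropy. Comparing it with a point mass gives (i).

For (ii), let $x=\|s-s'\|_\infty$. Both calls return $f$ if $E_g>E_fe^{s(g)-s(f)+2x}$ for all $g\ne f$. This event has probability
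$$\Big(1+\sum_{g\ne f}e^{s(g)-s(f)+2x}\Big)^{-1}\ge e^{-2x}\,\mathbb P(\mathrm{Sample}(s)=f).$$
Sum over $f$ and use $1-e^{-2x}\le2x$. ∎

**Lemma D.3 (Calinescu et al., 2005).** For a metric space of $k$ points and $\Delta>0$, there is a random self-map $c$ with $\mathrm{dist}(x,c(x))\le\Delta$ for all $x$. Moreover, for each $x$ and $\rho>0$, the probability that $c$ is not constant on the closed $\rho$-ball around $x$ is at most $4\rho(1+\log k)/\Delta$.

*Proof.* Draw $R$ uniformly from $[\Delta/2,\Delta]$ and order the points uniformly at random. Map each point to the first point within distance $R$ of it.

List the points as $y_1,\dots,y_k$ by increasing distance from $x$. Let $y_i$ be the first point in the random order that lies within $R+\rho$ of $x$. It precedes $y_1,\dots,y_{i-1}$ in that order. If $\mathrm{dist}(x,y_i)\le R-\rho$, the whole ball is mapped to $y_i$.

So the ball is split only if, for some $i$, the point $y_i$ precedes $y_1,\dots,y_{i-1}$ and $|R-\mathrm{dist}(x,y_i)|\le\rho$. These two events are independent, with probabilities $1/i$ and at most $4\rho/\Delta$. Summing over $i$ proves the lemma. ∎
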